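# Kruskal's Theorem for Tensor Rings, with a Polynomial-Time Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

A tensor ring, or periodic matrix product state, expresses the entries of a tensor as traces of products of $d\times d$ matrices. When the matrices are diagonal this is a decomposition into $d$ rank-one terms, and Kruskal's inequality $\sum_{i=1}^m k_i\ge 2d+m-1$ guarantees uniqueness even if no component has full rank. For general matrices, the known uniqueness theorems and recovery algorithms require cores that span the whole matrix space, possibly after merging modes.

We prove that Kruskal's inequality also guarantees uniqueness for tensor rings, once matrix rank replaces Hamming weight in the definition of the Kruskal ranks $k_i$. The proof gives a randomized polynomial-time algorithm that recovers the ring, with no genericity assumption. For generic $n\times n\times n$ rings the algorithm succeeds as soon as $n\ge \frac34d^2+4$. More generally, it recovers any semisimple algebra of dimension $r$ from the restriction of its trilinear trace form to three generic subspaces of dimension at least $\frac34r+4$.

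## 1 Introduction

Throughout, $\mathbb F$ is an algebraically closed field of any characteristic and $M_d$ is the algebra of $d\times d$ matrices over $\mathbb F$. We view a tensor $T\in\mathbb F^{n_1\times\cdots\times n_m}$ as a multilinear form. A *ring decomposition* of $T$ with *bond dimension* $d$ is an expression

$$T(u_1,\dots,u_m)=\operatorname{tr}\big(\alpha_1(u_1)\,\alpha_2(u_2)\cdots\alpha_m(u_m)\big),$$

where the *cores* $\alpha_i:\mathbb F^{n_i}\to M_d$ are linear maps. Rings are the basic tensor networks that contain a cycle. They are studied in many-body physics [PVWC07], data analysis [ZZX+16] and arithmetic circuit reconstruction [MNS20].

Replacing each $\alpha_i$ by $g_i\alpha_ig_{i+1}^{-1}$, where $g_i\in GL_d$ and $g_{m+1}=g_1$, does not change $T$. This is a *gauge transformation*. We call a ring decomposition *unique* if every other one of the same bond dimension arises in this way.

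Suppose for a moment that the cores take diagonal values, so that $T$ is written as a sum of $d$ rank-one tensors. The Kruskal rank $k_i$ is then the largest $k\le d$ such that no nonzero diagonal matrix with at most $k$ nonzero entries is orthogonal to the image of $\alpha_i$. Kruskal's theorem [Kru77, SB00] says that the rank-one terms are determined by $T$ if

$$\sum_{i=1}^m k_i\ \ge\ 2d+m-1. \tag{1}$$

Its value lies in the *overcomplete* regime, where no core is surjective onto the diagonal matrices. Bhargava, Schulman and Sivan [BSS26] gave an algorithmic proof, with running time exponential in the least Kruskal rank. Sivan [Siv26] then found a polynomial-time algorithm.

For rings, the corresponding regime is $n_i<d^2$. If the cycle can be cut into three arcs, each of whose products span $M_d$, uniqueness is the fundamental theorem of matrix product states [MGP+18]. To our knowledge, no comparable uniqueness theorem and no efficient algorithm was available for a 3-way ring in which no core is surjective.

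### 1.1 Our contribution

Dropping the word "diagonal" gives the definition we need. The *Kruskal rank* of a subspace $A\subseteq M_d$ is the largest $k\le d$ such that

$$A^\perp=\{x\in M_d:\ \operatorname{tr}(xa)=0\text{ for all }a\in A\}$$

contains no nonzero matrix of rank at most $k$. The Kruskal rank $k_i$ of a core is that of its image. For real or rational data it is measured over the algebraic closure.

Our algorithms use exact field operations, sampling from a finite subset of $\mathbb F$, and root finding for univariate polynomials.

**Theorem 1.1** (Kruskal's theorem for 3-way rings). *Let $T\in\mathbb F^{n_1\times n_2\times n_3}$ have a ring decomposition of bond dimension $d\ge2$ with*

$$k_1+k_2+k_3\ge 2d+2 .$$

*Then:*

1. *$T$ is not in the Zariski closure of the tensors with a ring decomposition of smaller bond dimension.*
2. *The decomposition is unique.*
3. *A randomized algorithm, given only $T$, recovers it in $\mathrm{poly}(n_1+n_2+n_3)$ time with high probability.*

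*The same conclusions hold if instead $k_1,k_2,k_3\ge 0.61\,d$.*

For diagonal cores, Kruskal's inequality cannot be weakened [Der13]. The last sentence of the theorem shows that rings stay identifiable, and efficiently so, well past that bound.

**Theorem 1.2** (Kruskal's theorem for $m$-way rings). *Let $m\ge3$, and let $T$ have a ring decomposition of bond dimension $d\ge 2$ whose Kruskal ranks are positive and satisfy (1). Then $d$ is the least possible bond dimension and the decomposition is unique. It can be recovered in randomized time polynomial in the input size.*

The method depends on associativity rather than on matrices. A *trace algebra* is a finite-dimensional unital associative algebra $R$ with a linear functional $\tau$ such that the form $\tau(ab)$ is symmetric and nondegenerate. Replacing $(M_d,\operatorname{tr})$ by $(R,\tau)$ defines a *decomposition over $R$*. Semisimple algebras $R=\bigoplus_j M_{d_j}$, with $\tau$ the sum of the traces, give sums of rings of different sizes.

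**Theorem 1.3** (Generic decompositions). *Let $R$ be semisimple of dimension $r$, and let $n_1,n_2,n_3\ge\frac34r+4$. Let $T$ be given by generic cores $\mathbb F^{n_i}\to R$. Then every decomposition of $T$ over a trace algebra $R'$ with $\dim R'\le r$ is equivalent to this one (Definition 3.1), and in particular $R'\cong R$. A randomized polynomial-time algorithm, given only $T$, finds such an algebra and decomposition.*

Thus generic $n\times n\times n$ rings can be decomposed up to $d^2\approx\frac43n$. All three theorems follow from four rank conditions (Definition 4.3). These can be tested on the output, so uniqueness can be certified without computing a Kruskal rank.

We treat exact data and one bond dimension per ring, and we do not claim that the constants $0.61$ and $\frac34$ are optimal. Theorem 1.1 is a counterpart of Kruskal's theorem and does not contain it, since diagonal cores have Kruskal rank $0$ inside $M_d$.

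### 1.2 Related Work

Lovitz and Petrov [LP23] weakened the hypothesis of Kruskal's theorem, and Sivan's algorithm covers their condition. An earlier algorithm under Kruskal's condition, exponential in general, is due to Domanov and De Lathauwer [DL14]. Blomenhofer and Lovitz [BL26] proved a version for alternating tensors. All of these concern sums of decomposable terms.

For generic sums of $r$ rank-one terms, Koiran [Koi24] reached $r\le\frac43n$ by extending the slices to commuting matrices, following Strassen [Str83]. Kothari, Moitra and Wein [KMW24] reached $r\le(2-\varepsilon)n$. Koiran's algorithm is the closest precursor of ours, as it also reconstructs a missing part of a larger tensor. For $R=\mathbb F^r$, Theorem 1.3 essentially returns his range of ranks. Its new content is the noncommutative case.

A 3-way ring is a restriction of the matrix multiplication tensor [LQY12]. With surjective cores, uniqueness amounts to de Groote's description of the symmetries of that tensor [dG78], and recovery is an equivalence test [MNS20]. The algorithms of [CLLZ23, CCZ25] likewise rely on having enough slices to span the relevant matrix space.

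Several ingredients are borrowed. Spaces of Kruskal rank at least $k$ are called *$k$-transitive* in operator theory [DMR08] and *$k$-generic* in algebraic geometry [Eis88]. Our linear system is a partial version of the one defining the adjoint algebra of a bilinear map [Wil09]. From Kruskal's argument, in the form given in [BSS26], we take the idea of examining contractions of small rank.

## 2 Proof Overview

Write $T(u,v,w)=\operatorname{tr}(\alpha(u)\beta(v)\gamma(w))$, and let $A,B,C\subseteq M_d$ be the images of the cores. The tensor reveals each product $ab$, with $a\in A$ and $b\in B$, only modulo $C^\perp$. Our aim is to recover the missing slices, that is, to replace $C$ by $M_d$. After doing so in all three modes we hold the matrix multiplication tensor, in unknown bases.

**The associativity test.** Choose a few random elements $a_1,\dots,a_p\in A$ and $b_1,\dots,b_q\in B$. Using $T$ alone, we can solve the linear system

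$$a_i'b_j\equiv a_ib_j' \pmod{C^\perp}\qquad(i\in[p],\ j\in[q])$$

for $a_i'\in A$ and $b_j'\in B$. Associativity supplies the solutions $a_i'=a_it$, $b_j'=tb_j$, for every $t$ that keeps these matrices inside $A$ and $B$. They satisfy the equations exactly, so the missing slices must respect them too.

The choice of $p$ and $q$ matters. If they are too large, only scalar $t$ survive. If they are too small, there are spurious solutions. Kruskal's inequality leaves room for a choice that avoids both problems. For that choice, the bilinear forms that respect all solutions are exactly the forms $\operatorname{tr}(abc)$ with $c\in M_d$.

To exclude spurious solutions, we specialize the $a_i$ and $b_j$ to matrices of low rank. The algorithm of [BSS26] has to find its low-rank contractions by solving a MinRank instance. Here they occur only in the analysis, and semicontinuity transfers the conclusion to random elements.

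**Algorithm 1** (Ring decomposition for 3-way tensors)

**Input:** $T\in\mathbb F^{n_1\times n_2\times n_3}$.

For $d'=2,3,\dots,\max n_i$, for each ordering of the modes, and for each assignment of a pair $(p,q)\in\{2,\dots,d'\}^2$ to each mode:

1. For each mode in turn, replace its space of slices by its $(p,q)$-closure (Section 4.1). Abandon the attempt if the closure does not have dimension $d'^2$.
2. Read off cores from the enlarged tensor (Section 4.4), and restrict them to the original modes.
3. If they form a ring decomposition of $T$ with bond dimension $d'$, output it.

### 2.1 Outline of the paper

Section 3 fixes notation and collects basic facts. Section 4 analyzes the algorithm and proves Theorems 1.1 and 1.3. Section 5 proves Theorem 1.2. Two general position statements are proved in the Appendix.

## 3 Preliminaries

A property is *generic* if it holds on a nonempty Zariski open set. For a decomposition $T(u,v,w)=\tau(\alpha(u)\beta(v)\gamma(w))$ over $R$, with modes $U,V,W$, we write

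$$A=\alpha(U),\quad B=\beta(V),\quad C=\gamma(W),\qquad X=A^\perp,\quad Y=B^\perp,\quad Z=C^\perp .$$

Orthogonality refers to the form $\tau(ab)$. A product of subspaces means the span of the products. Since $\tau(abc)=\tau(bca)$, the modes may be rotated cyclically.

**Definition 3.1** (Equivalence). Decompositions $(\alpha,\beta,\gamma)$ over $(R,\tau)$ and $(\alpha',\beta',\gamma')$ over $(R',\tau')$ are *equivalent* if there are linear bijections $\psi_1,\psi_2,\psi_3:R\to R'$ with $(\alpha',\beta',\gamma')=(\psi_1\alpha,\psi_2\beta,\psi_3\gamma)$ and

$$\tau(abc)=\tau'\big(\psi_1(a)\psi_2(b)\psi_3(c)\big)\qquad\text{for all }a,b,c\in R .$$

**Lemma 3.2** (cf. [dG78]). *Equivalent decompositions have isomorphic algebras. Equivalent ring decompositions differ by a gauge transformation.*

*Proof.* Define a linear bijection $\psi_0$ by $\tau'(\psi_0(s)\psi_3(c))=\tau(sc)$. Then $\psi_0(ab)=\psi_1(a)\psi_2(b)$. Put $g=\psi_1(1)$ and $h=\psi_2(1)$, so that $\psi_0(s)=\psi_1(s)h=g\psi_2(s)$. As $\psi_0$ is onto, $g$ and $h$ are invertible. The bijection $\varphi(s)=g^{-1}\psi_0(s)h^{-1}$ is multiplicative, and $\psi_1=g\varphi$, $\psi_2=\varphi h$.

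For rings, $\varphi$ is conjugation by some $g_2$, by the Skolem–Noether theorem. With $g_1=gg_2$ and $g_3=h^{-1}g_2$ we get $\psi_1(a)=g_1ag_2^{-1}$ and $\psi_2(b)=g_2bg_3^{-1}$. These force $\psi_3(c)=g_3cg_1^{-1}$. □

**Lemma 3.3** (Dimension count). *Let $L_\pi$ be a linear map on a vector space $E$, depending regularly on a point $\pi$ of an irreducible variety $P$. Suppose that for each nonzero $\xi\in E$, the set $\{\pi:L_\pi\xi=0\}$ is empty or has codimension at least $\dim E$. Then $L_\pi$ is injective for generic $\pi$.*

*Proof.* The variety $\{(\pi,[\xi]):L_\pi\xi=0\}\subseteq P\times\mathbb P(E)$ has dimension at most $\dim P-1$. Its projection to $P$ is therefore not dense. □

For $k\le\sigma\le d$, the $\sigma\times d$ matrices of rank at most $k$ form a closed cone of codimension $(\sigma-k)(d-k)$. Hence a linear space $H$ that meets this cone only in $0$ satisfies

$$\dim H\le(\sigma-k)(d-k). \tag{2}$$

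**Lemma 3.4.** *Let $A\subseteq M_d$ have Kruskal rank $k$.*

1. *$\dim A^\perp\le(d-k)^2$.*
2. *For every $w\in M_d$, both $Aw$ and $wA$ have dimension at least $d\cdot\min(k,\operatorname{rank}w)$.*
3. *If $k\ge1$, then a generic element of $A$ is invertible.*

*Proof.* Item 1 is (2).

For Item 2, multiplying $w$ on the right cannot increase $\dim Aw$, so we may assume $\operatorname{rank}w\le k$. The space $L=\{a\in M_d:aw=0\}$ has $L^\perp=wM_d$, which meets $A^\perp$ trivially. So $A+L=M_d$, and $Aw=M_dw$ has dimension $d\operatorname{rank}w$. The claim for $wA$ follows by transposition.

If $k\ge1$, Item 2 gives $Av=\mathbb F^d$ for every nonzero vector $v$. Item 3 now follows from Lemma 3.3. □

**Theorem 3.5** (Bruns [Bru81]). *Let $I_t$ be the ideal of $t\times t$ minors of a $d\times d$ matrix over a Noetherian commutative ring, where $1\le t\le d$. If $I_{t+1}=0$ and $I_t$ is a proper ideal, then $I_t$ has height at most $2(d-t)+1$.*

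## 4 The decomposition algorithm

### 4.1 Step 1: the closure of a space of slices

Fix $p,q\ge2$ and a space $\mathcal W$ of bilinear forms on $U\times V$. For $(u,v)\in U^p\times V^q$, consider the following linear system in the unknowns $(u',v')\in U^p\oplus V^q$:

$$f(u_i',v_j)=f(u_i,v_j')\qquad(f\in\mathcal W,\ i\in[p],\ j\in[q]). \tag{3}$$

Let $\rho(\mathcal W)$ be the largest rank of this system over all $(u,v)$. Call $(u,v)$ *regular* if it attains that rank. Regular points form a dense open set. The *$(p,q)$-closure* of $\mathcal W$ is

$$\overline{\mathcal W}=\{f:\ \rho(\mathcal W+\mathbb Ff)=\rho(\mathcal W)\}.$$

Equivalently, $f\in\overline{\mathcal W}$ if and only if, at every regular point, every solution of (3) also satisfies the equations for $f$. In particular, $\overline{\mathcal W}$ is a linear space.

**Lemma 4.1.** *If $\dim U,\dim V\le n$, then $\overline{\mathcal W}$ can be computed in $\mathrm{poly}(n,p,q)$ time with high probability.*

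*Proof.* Start with the space of all bilinear forms. Repeat $n^2$ times: draw $(u,v)$ with coordinates from a finite set $\Lambda\subset\mathbb F$, solve (3), and keep only the forms whose equations hold on all solutions.

The minors of the system have degree at most $D=(p+q)n$ in $(u,v)$. By the Schwartz–Zippel lemma, a sample is regular with probability at least $1-D/|\Lambda|$, and then no element of $\overline{\mathcal W}$ is removed. If some $f\notin\overline{\mathcal W}$ remains, then with the same probability bound the sample is regular for $\mathcal W+\mathbb Ff$, and $f$ is removed. So the dimension drops until $\overline{\mathcal W}$ is reached, except with probability $2n^2D/|\Lambda|$. □

Now let $T$ have a decomposition over $R$. Its *observed* and *full* spaces of slices are

$$\mathcal W_T=\{T(\cdot,\cdot,w):w\in W\}\ \subseteq\ \mathcal W_R=\{f_c:c\in R\},\qquad f_c(u,v)=\tau(\alpha(u)\beta(v)c).$$

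For $a\in R^p$ and $b\in R^q$ define

$$\Phi_{a,b}:R^p\oplus R^q\to R^{p\times q},\qquad (a',b')\mapsto(a_i'b_j-a_ib_j')_{i,j}.$$

The rank of (3) for $\mathcal W_R$ equals the rank of $\Phi_{a,b}$ on $A^p\oplus B^q$, where $a_i=\alpha(u_i)$ and $b_j=\beta(v_j)$.

The next lemma assumes nothing about the cores, so it also applies to competing decompositions.

**Lemma 4.2.** *We have $\rho(\mathcal W_T)\le(p+q-1)\dim R$. If equality holds, then $c\mapsto f_c$ is injective and $\mathcal W_R\subseteq\overline{\mathcal W_T}$.*

*Proof.* For every two-sided ideal $J\subseteq R$ and all $a,b$,

$$\dim\Phi_{a,b}(J^p\oplus J^q)\le(p+q-1)\dim J. \tag{4}$$

Indeed, the kernel contains $((a_it)_i,(tb_j)_j)$ for each $t\in J$. This proves (4) when $a_1$ is invertible. The general case follows because invertible elements are dense and (4) is a closed condition. Taking $J=R$ gives $\rho(\mathcal W_T)\le\rho(\mathcal W_R)\le(p+q-1)\dim R$.

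Suppose that equality holds. Then $\mathcal W_R\subseteq\overline{\mathcal W_T}$, and at every regular point

$$\Phi_{a,b}(A^p\oplus B^q)=\Phi_{a,b}(R^p\oplus R^q).$$

All entries on the left lie in $J:=AB$. The entries on the right include $a_1t$ and $tb_1$ for every $t\in R$. Since regular points are dense, $AR+RB\subseteq J\subseteq AR\cap RB$. Thus $J=AR=RB$ is a two-sided ideal containing $A$ and $B$. By (4), $\dim J\ge\dim R$. Hence $AB=R$, and $f_c=0$ implies $c=0$. □

### 4.2 Identifying the missing slices

**Definition 4.3** (Rigidity). A triple $(A,B,C)$ is *$(p,q)$-rigid* if there are invertible $a_1,\dots,a_p\in A$ and $b_1,\dots,b_q\in B$ with the following properties.

- **(R1)** The sum $\Sigma=Xa_1+\dots+Xa_p+b_1Y+\dots+b_qY$ is direct.
- **(R2)** No nonzero $x\in X$ has $xA\subseteq\Sigma$, and no nonzero $y\in Y$ has $By\subseteq\Sigma$.
- **(R3)** The sum $b_1^{-1}X+b_2^{-1}X+Ya_1^{-1}+Ya_2^{-1}$ is direct.
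- **(R4)** The image of $\Phi_{a,b}$ meets $Z^{p\times q}$ only in $0$.

We call such a tuple $(a,b)$ *good*.

For invertible $a_i,b_j$, the equations $a_i'b_j=a_ib_j'$ say that all the elements $a_i^{-1}a_i'$ and $b_j'b_j^{-1}$ coincide. So

$$\ker\Phi_{a,b}=\{((a_it)_i,(tb_j)_j):t\in R\}. \tag{5}$$

Thus $\Phi_{a,b}$ has constant rank on invertible tuples, and $\Sigma$ has constant dimension where (R1) holds. It follows that goodness is an open condition, jointly in $(a,b)$ and in subspaces $A,B,C$ of fixed dimensions.

**Theorem 4.4.** *If $(A,B,C)$ is $(p,q)$-rigid, then $\rho(\mathcal W_T)=(p+q-1)\dim R$ and $\overline{\mathcal W_T}=\mathcal W_R$.*

*Proof.* **The rank.** Let $(u,v)$ map to a good tuple $(a,b)$. A pair $(u',v')$ solves (3) exactly when its image $(a',b')\in A^p\oplus B^q$ satisfies $\Phi_{a,b}(a',b')\in Z^{p\times q}$. By (R4) and (5), this means that $a_i'=a_it$ and $b_j'=tb_j$ for some $t\in R$.

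We have $a_it\in A$ if and only if $t\perp Xa_i$, and $tb_j\in B$ if and only if $t\perp b_jY$. So the elements $t$ that occur are those of $\Sigma^\perp$. By (R1), the rank of (3) is

$$p\dim A+q\dim B-(\dim R-p\dim X-q\dim Y)=(p+q-1)\dim R .$$

By Lemma 4.2, the point $(u,v)$ is regular and $\mathcal W_R\subseteq\overline{\mathcal W_T}$.

**Relations satisfied by the closure.** Let $f\in\overline{\mathcal W_T}$. Taking $u_1'\in\ker\alpha$ and all other unknowns zero always solves (3). Hence $f$ vanishes on $\ker\alpha\times V$, and likewise on $U\times\ker\beta$. We may therefore regard $f$ as a form on $A\times B$.

Fix the entries $a_1,b_1$ of a good tuple, and put $\Sigma_1=Xa_1+b_1Y$. Choose $w\in R$ such that

$$f(a_1t,b_1)-f(a_1,tb_1)=\tau(wt)\qquad\text{for all }t\in\Sigma_1^\perp . \tag{6}$$

Let the other entries vary over the nonempty open set where the tuple is good. The left side of (6) vanishes on $\Sigma^\perp$, so $w\in\Sigma$ for each such tuple. By (R1),

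$$w=\sum_i x_ia_i+\sum_j b_jy_j$$

for unique $x_i\in X$ and $y_j\in Y$, and these are regular functions of the varying entries.

For $i\ge2$, differentiate this identity with respect to $a_i$ in a direction $\dot a\in A$. The element $w$ is constant, and the derivatives of the coefficients lie in $X$ and $Y$. We obtain $x_i\dot a\in\Sigma$ for all $\dot a$, so $x_i=0$ by (R2). In the same way $y_j=0$ for $j\ge2$. Thus $w\in\Sigma_1$, and both sides of (6) vanish.

If $a'b_1=a_1b'$ with $a'\in A$ and $b'\in B$, then $t=a_1^{-1}a'=b'b_1^{-1}$ lies in $\Sigma_1^\perp$. We have therefore found a dense open set $G\subseteq A\times B$ such that, for $(a,b)\in G$,

$$a'b=ab'\ \Longrightarrow\ f(a',b)=f(a,b')\qquad(a'\in A,\ b'\in B).$$

**Gluing.** For $(a,b)\in G$, the rule $a'b+ab'\mapsto f(a',b)+f(a,b')$ is now a well-defined functional on $Ab+aB$. So there is $c(a,b)\in R$ with

$$f(a',b)=\tau\big(a'b\,c(a,b)\big),\qquad f(a,b')=\tau\big(ab'\,c(a,b)\big)$$

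for all $a'\in A$ and $b'\in B$.

Take generic $a_1,a_2,b_1,b_2$, so that (R3) holds and all four pairs $(a_i,b_j)$ lie in $G$. Write $c_{ij}=c(a_i,b_j)$. The first formula gives $c_{1j}-c_{2j}\in b_j^{-1}X$, and the second gives $c_{i1}-c_{i2}\in Ya_i^{-1}$. In the identity

$$(c_{11}-c_{21})+(c_{21}-c_{22})+(c_{22}-c_{12})+(c_{12}-c_{11})=0,$$

the four terms lie in the four summands of (R3), so each is zero. Hence $f(a_2,b_2)=\tau(a_2b_2c_{11})$. Keeping $(a_1,b_1)$ fixed and letting $(a_2,b_2)$ range over a dense set, we conclude that $f=f_{c_{11}}$. □

### 4.3 The Kruskal condition implies rigidity

In this subsection $R=M_d$. The spaces $A,B,C$ have Kruskal ranks $k_1,k_2,k_3$, and we put $e_i=d-k_i$.

**Theorem 4.5.** *Let $p,q\ge2$, $\sigma_1=\lceil d/p\rceil$ and $\sigma_2=\lceil d/q\rceil$. Suppose that*

$$pe_1^2+qe_2^2<d\min(k_1,k_2),\qquad \sigma_1>e_1,\quad\sigma_2>e_2,\qquad (d-\sigma_1)(d-\sigma_2)\ge e_3^2. \tag{7}$$

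*Then $(A,B,C)$ is $(p,q)$-rigid.*

*Proof.* The first inequality gives $k_1,k_2\ge1$, so generic elements of $A$ and $B$ are invertible. We show that each condition holds for generic $(a,b)\in A^p\times B^q$. By Lemma 3.4,

$$p\dim X+q\dim Y<d\min(k_1,k_2). \tag{8}$$

**(R1) and (R2).** A nonzero $x\in X$ has rank greater than $k_1$, so $\dim xA\ge dk_1$. Likewise $\dim By\ge dk_2$ for nonzero $y\in Y$. Both exceed $\dim\Sigma$ by (8), which gives (R2).

For a fixed nonzero $(x,y)\in X^p\oplus Y^q$, the equation $\sum x_ia_i+\sum b_jy_j=0$ therefore imposes at least $d\min(k_1,k_2)$ independent linear conditions on $(a,b)$. Lemma 3.3 and (8) give (R1).

**(R3).** Fix a nonzero $(x_1,x_2,y_1,y_2)\in X^2\oplus Y^2$ and consider the equation

$$b_1^{-1}x_1+b_2^{-1}x_2+y_1a_1^{-1}+y_2a_2^{-1}=0 .$$

Suppose that $x_1\ne0$; the other cases are symmetric. With $a_1,a_2,b_2$ fixed, the equation has the form $b_1w=x_1$ for a fixed matrix $w$. If it has a solution, then $\operatorname{rank}w\ge\operatorname{rank}x_1>k_1$. Its solutions in $B$ then have codimension $\dim Bw\ge d\min(k_1,k_2)$. Since $p,q\ge2$, Lemma 3.3 and (8) again apply.

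**(R4).** By (4), the composition of $\Phi_{a,b}$ with the projection to $(M_d/Z)^{p\times q}$ has rank at most $(p+q-1)d^2$. Attaining this rank is an open condition that implies (R4). So it suffices to attain it at one tuple, whose entries need not be invertible.

For subspaces $S,S'\subseteq\mathbb F^d$ of dimensions $\sigma_1$ and $d-\sigma_2$, the space $\{z:zS'\subseteq S\}$ has codimension $(d-\sigma_1)(d-\sigma_2)\ge e_3^2$ in $M_d$. Its translates under $GL_d\times GL_d$ are spaces of the same form. By Lemma A.1, we can choose $S,S'$ so that

$$z\in Z,\quad zS'\subseteq S\quad\Longrightarrow\quad z=0. \tag{9}$$

Let $A_S$ consist of the elements of $A$ with image in $S$. We claim that $A_Sv=S$ for every $v\ne0$. Otherwise some row vector $\lambda$, nonzero on $S$, annihilates $A_Sv$. Then

$$v\lambda\in A_S^\perp=X+\{w:wS=0\},$$

so some $x\in X$ agrees with $v\lambda$ on $S$. This $x$ is nonzero and has a kernel of dimension at least $\sigma_1-1\ge e_1$. Its rank is at most $k_1$, a contradiction.

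The equations $a_1v=\dots=a_pv=0$ thus impose $p\sigma_1\ge d$ conditions on $A_S^p$. By Lemma 3.3 there are $a_1,\dots,a_p\in A_S$ with no common kernel. The transposed argument gives $b_1,\dots,b_q\in B$ that vanish on $S'$ and whose images span $\mathbb F^d$.

Regard $a$ as an injective $pd\times d$ matrix and $b$ as a surjective $d\times qd$ matrix, so that $\Phi_{a,b}(a',b')=a'b-ab'$. If $a'b=ab'$, multiplying by a right inverse of $b$ gives $a'=at$ for some $t\in M_d$. Injectivity of $a$ then gives $b'=tb$. So $\Phi_{a,b}$ has rank $(p+q-1)d^2$.

Every block $a_i'b_j-a_ib_j'$ maps $S'$ into $S$. By (9), the projection is injective on the image of $\Phi_{a,b}$, and the required rank is attained. □

**Lemma 4.6.** *Suppose that $k_3\le k_1,k_2$ and that either hypothesis of Theorem 1.1 holds. Then (7) holds for some $p,q\in\{2,\dots,d\}$.*

*Proof.* If every $k_i\ge0.61d$, take $p=q=2$. Then $2e_1^2+2e_2^2\le0.6084d^2<0.61d^2$, and the other inequalities follow from $e_i<d/2$.

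Now assume Kruskal's inequality, which reads $e_1+e_2+e_3\le d-2$. For $i=1,2$ put $s_i=e_i+1$. Since $e_i\le e_3$, we have $s_i\le d/2$. Take

$$p=\lfloor d/s_1\rfloor,\qquad q=\lfloor d/s_2\rfloor .$$

Then $p,q\ge2$ and $\sigma_i\ge s_i>e_i$. Also

$$pe_1^2+qe_2^2\le d(e_1+e_2)\le d(k_3-2)<d\min(k_1,k_2).$$

Write $d=ps_1+h$ with $0\le h<s_1$. Then

$$\sigma_1-s_1=\lceil h/p\rceil\le s_1/2\le s_1-s_1^2/d,$$

which rearranges to $d-\sigma_1\ge(d-s_1)^2/d$. The same holds for $\sigma_2$. Finally, $(d-s_1)(d-s_2)/d\ge d-s_1-s_2\ge e_3$, so $(d-\sigma_1)(d-\sigma_2)\ge e_3^2$. □

### 4.4 Step 2: reading off the cores

This step is standard (see [MNS20] for a stronger result), and we include it for completeness.

**Lemma 4.7.** *Suppose that $T$ has a decomposition over $R$ with three bijective cores. In randomized polynomial time one can find a decomposition of $T$ over an algebra isomorphic to $R$. If $R=M_d$, one can find a ring decomposition of bond dimension $d$.*

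*Proof.* View $T$ as a bilinear map $\mu:U\times V\to W^*$. In the unknown coordinates given by the cores, $\mu$ is the product of $R$. Choose random $u_0,v_0$, which correspond to invertible $a_0,b_0$ with high probability. Then $\mu(\cdot,v_0)$ and $\mu(u_0,\cdot)$ are bijections, and

$$\mu(u,v_0)*\mu(u_0,v):=\mu(u,v)$$

defines a product on $W^*$. In the unknown coordinates it is $s*t=s(a_0b_0)^{-1}t$, so $(W^*,*)\cong R$.

Take $\alpha'=\mu(\cdot,v_0)$ and $\beta'=\mu(u_0,\cdot)$. A random functional $\tau'$ that vanishes on commutators is nondegenerate with high probability, since one such functional is. Define $\gamma'$ by $\tau'(s*\gamma'(w))=s(w)$ for all $s\in W^*$. This is a decomposition of $T$.

If $R=M_d$, a random element $t$ corresponds to a matrix with distinct eigenvalues. An eigenspace of $s\mapsto s*t$ is then a $d$-dimensional left ideal. Left multiplication on it gives an explicit isomorphism with $M_d$, and we use the matrix trace as $\tau'$. □

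### 4.5 Analysis of Algorithm 1

To *complete* a mode is to replace its core by the identity map of $R$. Call a decomposition *completable* if its three modes can be completed one at a time so that, before each completion, the current triple is $(p,q)$-rigid for some $p,q$. Here the triple is rotated so that the mode in question comes last.

**Theorem 4.8** (Uniqueness). *If $T$ has a completable decomposition over $R$, then every decomposition of $T$ over a trace algebra $R'$ with $\dim R'\le\dim R$ is equivalent to it.*

*Proof.* Suppose that the third mode is completed first. Theorem 4.4 for $R$ and Lemma 4.2 for $R'$ give

$$(p+q-1)\dim R=\rho(\mathcal W_T)\le(p+q-1)\dim R'.$$

So the dimensions agree, and the equality case of Lemma 4.2 applies to both decompositions. It gives $\mathcal W_{R'}\subseteq\overline{\mathcal W_T}=\mathcal W_R$, and both spaces have dimension $\dim R$. Hence there is a linear bijection $\psi_3:R\to R'$ with

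$$\tau(\alpha(u)\beta(v)c)=\tau'\big(\alpha'(u)\beta'(v)\psi_3(c)\big)\qquad\text{for all }u,v,c .$$

Taking $c=\gamma(w)$ and using the injectivity in Lemma 4.2 shows that $\gamma'=\psi_3\gamma$.

Now $(\alpha,\beta,\mathrm{id})$ and $(\alpha',\beta',\psi_3)$ decompose the same tensor on $U\times V\times R$. Apply the same argument to this tensor in the next mode, and then once more in the last mode. This produces bijections $\psi_1,\psi_2$ that satisfy Definition 3.1 together with $\psi_3$. □

*Proof of Theorem 1.1.* Complete the modes in increasing order of Kruskal rank. A completion raises one Kruskal rank to $d$, which preserves either hypothesis. By Lemma 4.6 and Theorem 4.5, the decomposition is completable with all $p,q\le d$.

**Minimality.** For the first completed mode, $\rho(\mathcal W_T)=(p+q-1)d^2$. By Lemma 4.2, tensors of smaller bond dimension satisfy $\rho\le(p+q-1)(d-1)^2$. This is a closed condition, given by the vanishing of minors.

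**Uniqueness.** Apply Theorem 4.8 and Lemma 3.2.

**Recovery.** By Lemma 3.4, $d\le\max n_i$. By minimality and the check in Step 3, the algorithm outputs nothing while $d'<d$. Consider the attempt with $d'=d$ and the correct order and parameters.

Replacing a mode by its closure means passing to the tensor $(u,v,f)\mapsto f(u,v)$ on $U\times V\times\overline{\mathcal W_T}$. This restricts to $T$ along the known map $w\mapsto T(\cdot,\cdot,w)$. By Theorem 4.4 and Lemma 4.2, it is the completed tensor. After three rounds Lemma 4.7 applies, so the attempt succeeds with high probability. Any output with $d'=d$ is the desired decomposition, by uniqueness.

**Time complexity.** There are $O(d^7)$ attempts. In each, all modes have dimension at most $\max(n_1,n_2,n_3,d^2)$, so Lemmas 4.1 and 4.7 give polynomial time. □

*Proof of Theorem 1.3.* The images of generic cores are generic subspaces of dimensions $\min(n_i,r)$. By Lemma A.2, the triples $(A,B,C)$, $(B,R,A)$ and $(R,R,B)$ are all $(2,2)$-rigid. So the decomposition is completable, and Theorem 4.8 and Lemma 3.2 apply. The algorithm computes three $(2,2)$-closures and then uses Lemma 4.7. □

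## 5 Decomposing higher-order rings

Adjacent modes of a ring can be merged into one, with core $u\otimes v\mapsto\alpha_i(u)\alpha_{i+1}(v)$. We follow the reshaping argument of [SB00], as presented in [BSS26], except that only neighbors may be merged. The following fact is due to Davidson, Marcoux and Radjavi [DMR08].

**Lemma 5.1.** *If $A,B\subseteq M_d$ have Kruskal ranks $k,l\ge1$, then $AB$ has Kruskal rank at least $\min(d,k+l)$.*

*Proof.* Let $z\in(AB)^\perp$ have rank $\sigma\ge1$. Then $zA$ is a nonzero subspace of $B^\perp$, so its nonzero elements have rank greater than $l$. In particular $\sigma>l$. These elements have image inside that of $z$, so Lemma 3.4 and (2) give

$$d\min(k,\sigma)\le\dim zA\le(\sigma-l)(d-l)<d(\sigma-l).$$

The minimum must therefore be $k$, and $\sigma>k+l$. □

*Proof of Theorem 1.2.* We first show, by induction on $m$, that the cycle can be cut into three arcs whose merged cores satisfy Kruskal's inequality. Let $m\ge4$.

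- If two adjacent Kruskal ranks sum to at most $d+1$, merge their modes. By Lemma 5.1 the total drops by at most one, so (1) holds with $m-1$ modes.
- Otherwise use the arcs $\{1\}$, $\{2\}$ and $\{3,\dots,m\}$. Here $k_1+k_2\ge d+2$, and the third arc has Kruskal rank $d$.

Any competing ring merges along the same arcs. By Theorem 1.1 its bond dimension is at least $d$. If it equals $d$, then after a gauge transformation the merged cores agree with ours.

It remains to split an arc. Write its core as $\alpha(u)\alpha^+(u^+)$, where $\alpha$ is the first core and $\alpha^+$ is the product of the others. Form the block matrix with these blocks, as $u$ and $u^+$ range over bases. It is a block column of width $d$ times a block row of height $d$. Both factors have rank $d$, because both cores take an invertible value. Such a factorization is unique up to an element of $GL_d$ between the factors, and Gaussian elimination finds one. Repeating along each arc determines all cores up to gauge.

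The algorithm tries all $O(m^3)$ cuts, with $d'$ as the outermost loop, and checks each candidate against $T$. Since every $n_i\ge2$, the number of cuts is polynomial in the input size. □

## A General position statements

The first lemma applies Kleiman's dimension count [Kle74] to the matrices of each fixed rank.

**Lemma A.1.** *Let $0\le e<d$, and let $Z\subseteq M_d$ be a subspace with no nonzero matrix of rank at most $d-e$. If $L\subseteq M_d$ is a subspace of codimension at least $e^2$, then $Z\cap gLh=0$ for generic $g,h\in GL_d$.*

*Proof.* Let $Z_j$ be the cone of elements of $Z$ of rank at most $d-j$, so that $Z_e=0$. For $j<e$, apply Theorem 3.5 with $t=d-j$ to the coordinate ring of an irreducible component of $Z_j$. The ideal $I_t$ is proper because the component contains $0$. We get $\dim Z_j\le\dim Z_{j+1}+2j+1$, and hence

$$\dim Z_j\le e^2-j^2 .$$

The matrices of rank exactly $d-j$ form an orbit $O_j$ of $\Gamma=GL_d\times GL_d$, of dimension $d^2-j^2$. For fixed $z\in O_j$, the pairs $(g,h)$ with $g^{-1}zh^{-1}\in L$ therefore form a set of dimension at most $\dim L+\dim\Gamma-(d^2-j^2)$. So the triples $(g,h,z)$ with $z\in Z\cap O_j\cap gLh$ form a set of dimension at most

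$$(e^2-j^2)+(d^2-e^2)+\dim\Gamma-(d^2-j^2)=\dim\Gamma .$$

Its nonempty fibers over $\Gamma$ have positive dimension, since $z$ can be scaled. Its image in $\Gamma$ is thus not dense. Taking the union over $j<e$ proves the lemma. □

**Lemma A.2.** *Let $R=\bigoplus_jM_{d_j}$ have dimension $r$. Fix three codimensions, each either $0$ or at most $r/4-4$. A generic triple of subspaces with these codimensions is $(2,2)$-rigid.*

*Proof.* The tuples $(A,B,C,a,b)$ with $a\in A^2$ and $b\in B^2$ form a vector bundle over a product of Grassmannians. Goodness is open on this bundle, so one example suffices. If $r<16$, then $X=Y=Z=0$ and there is nothing to check. Assume $r\ge16$, and put $\nu=\lfloor r/4\rfloor$.

The $r$ matrix units of $R$ are the edges of a bipartite graph between row indices and column indices. Its maximum degree is at most $\lfloor\sqrt r\rfloor\le\nu$. By König's theorem, its edges split into $\nu$ matchings. Exchanges along alternating paths make their sizes differ by at most one. So there are $\nu$ disjoint matchings with four edges each. Let $\xi_1,\dots,\xi_\nu$ be the sums of the matrix units in these matchings, and let $E$ be their span.

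Choose generic diagonal $a_1,a_2,b_1,b_2,t\in R$. We claim that each of the following sums is direct:

$$Ea_1+Ea_2+b_1E+b_2E,\qquad b_1^{-1}E+b_2^{-1}E+Ea_1^{-1}+Ea_2^{-1},$$

$$\sum_{i,j\in\{1,2\}}a_i^{-1}Eb_j^{-1},\qquad E+tE,\qquad E+Et .$$

Diagonal multiplication preserves the four-dimensional span of each matching, so we can check one matching at a time. Its edges have distinct rows and distinct columns. Multiplying on either side by a generic diagonal matrix therefore scales the four coordinates independently.

In the first two sums we obtain four generic vectors of $\mathbb F^4$. In the last two we obtain the all-ones vector and a generic vector. The third sum is direct because four generic rank-one $2\times2$ matrices are linearly independent. This proves the claim.

Choose $X,Y,Z\subseteq E$ of the prescribed dimensions, with

$$X\perp\{a_1,a_2,a_1t,a_2t\},\qquad Y\perp\{b_1,b_2,tb_1,tb_2\}.$$

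This is possible because the dimensions are at most $\nu-4$. Let $A,B,C$ be their orthogonal complements. Then $a_i\in A$, $b_j\in B$ and $t\in\Sigma^\perp$.

The first two direct sums give (R1) and (R3).

For (R2), suppose that $x\in X$ and $xA\subseteq\Sigma$. Then $\tau(xat)=0$ for all $a\in A$, so $tx\in X\cap tE=0$ and $x=0$. Similarly, $By\subseteq\Sigma$ gives $yt\in Y\cap Et=0$.

For (R4), suppose that $z_{ij}=a_i'b_j-a_ib_j'\in Z$ for all $i,j$. Then

$$\sum_{i,j}(-1)^{i+j}a_i^{-1}z_{ij}b_j^{-1}=\sum_{i,j}(-1)^{i+j}\big(a_i^{-1}a_i'-b_j'b_j^{-1}\big)=0,$$

and the third direct sum forces every $z_{ij}=0$. □
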